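# A Short Proof of Screening Consistency for Sequential Text-Term Selection, With Corrected Conditions

Claude

*Autonomous unpublished manuscript*

Sequential text-term selection screens words by their correlation with a response and builds longer phrases from the survivors. Wang, Liu, and Wang (2021) stated that it keeps every relevant term with probability tending to one. We show that this statement is false as printed, because its proof uses premises that it does not list. We then give a short, self-contained proof under their signal and sparsity conditions and three explicit ones: a tail condition on the response, retention of candidates above the correlation threshold, and a heredity condition on phrases. None of the three can be deleted, and our theorem covers every case covered by the original argument. The proof reduces the loss of a term to the sign of one sum and applies one exponential bound. It needs no limit on the dictionary size and no assumed lower bound on term frequencies.

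KEY WORDS: Heredity; Sample correlation; Screening consistency; Text mining.

## 1. INTRODUCTION

Regression on text usually begins by recording which words and phrases occur in each document. Phrases preserve word order, but there are far more of them than documents, and most are rare. The dictionary therefore has to be screened before a model is fitted. The basic requirement on a screening method is *screening consistency*: with probability tending to one, no relevant term is lost.

Fan and Lv (2008) established this property for marginal correlation screening in linear models, and many extensions followed. For example, Fan and Song (2010) treated generalized linear models. Li, Zhong, and Zhu (2012) used distance correlation, and Liu, Li, and Wu (2014) used conditional correlation. Chang, Tang, and Wu (2013) studied a self-studentized empirical likelihood statistic under exponential-type tail conditions on the predictors and the response. For text, Wang, Liu, and Wang (2021), hereafter WLW, proposed to screen one term length at a time. Their Theorem 1 asserts that this procedure is screening consistent.

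The only proof of that theorem known to us is WLW's own, which follows the scheme of Li, Zhong, and Zhu (2012) and Liu, Li, and Wu (2014). The sample correlation is written as a function of five sample moments, and each moment receives a two-sided concentration inequality. A further lemma, which WLW state without proof, carries these inequalities through products, squares, differences, square roots and quotients. Its constants depend on the variances in the denominator. A chain of conditional probabilities then links the stages of the algorithm.

In this article, we avoid estimating the correlation at all. Screening only requires the sample correlation to exceed a threshold. By the inequality between arithmetic and geometric means, this happens whenever a single sum over pairs of documents is positive. One one-sided bound thus replaces the five concentration inequalities and the lemma that combines them. A deterministic induction replaces the conditioning. The ingredients are classical: linearizing a square root in this way is familiar from self-normalized sums (Shao 1997), and we bound the sum by Bernstein's method with the averaging device of Hoeffding (1963, sec. 5). Every step is written out, and no concentration theorem is quoted.

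One qualification is essential. WLW's printed statement cannot be proved, since it has counterexamples. We prove its conclusion under explicit conditions that include all cases reached by their argument. Within this corrected formulation the result is stronger than theirs. Correlations may decay like $n^{-\kappa}$ for any $\kappa<1/2$, rather than $\kappa<1/3$, provided the standardized response has a bounded moment of some order $r>2/(1-2\kappa)$. This moment exponent is sharp. Under a bound on document length, we also cover the ranking rule that WLW implement, which their proof replaces by a threshold rule.

Section 2 gives the setting and the results. Section 3 contains the counterexamples, and Section 4 closes with a few remarks. The proofs of the results in Section 2 are in the two appendices.

## 2. SCREENING CONSISTENCY OF SEQUENTIAL SELECTION

### 2.1. Model and Notations

A *term* is a finite sequence of words. Fix a maximum length $q$, and index the terms of length at most $q$ by $j=1,\ldots,p$. Let $\mathcal L^{(m)}$ index those of length $m$. We observe independent and identically distributed pairs $(\mathcal S_i,Y_i)$, $1\le i\le n$, of documents and responses, whose law may depend on $n$. Put $X_{ij}=1$ if term $j$ occurs as consecutive words of $\mathcal S_i$, and $X_{ij}=0$ otherwise. The model is
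$$
Y_i=\beta_0+\sum_{j=1}^p\beta_jX_{ij}+\varepsilon_i ,
$$
and $\mathcal F_1=\{j\ge1:\beta_j\ne0\}$ is the set of *true terms*. We drop the index $i$ for a generic observation. Assume $0<\operatorname{var}(Y)<\infty$, and let $Z=(Y-EY)/\sqrt{\operatorname{var}(Y)}$.

Write $\omega_j$ and $\hat\omega_j$ for the population and sample correlations of $X_j$ and $Y$. A correlation with zero denominator is set to zero. The identity $\sum_{i\ne k}(x_i-x_k)(y_i-y_k)=2n\sum_i(x_i-\bar x)(y_i-\bar y)$ gives
$$
\hat\omega_j=\frac{\sum_{i\ne k}(X_{ij}-X_{kj})(Y_i-Y_k)}{\sqrt{\sum_{i\ne k}(X_{ij}-X_{kj})^2\,\sum_{i\ne k}(Y_i-Y_k)^2}} . \tag{1}
$$

### 2.2. The Algorithm and the Original Conditions

WLW's algorithm runs as follows.

**Step 1** (*Words*). The candidates of length one are all the words: $\mathcal F_c^{(1)}=\mathcal L^{(1)}$.

**Step 2** (*Screening*). For $m=1,\ldots,q$, retain a subset $\mathcal F_r^{(m)}$ of the candidates $\mathcal F_c^{(m)}$. For $m\ge2$, the candidates are the terms formed by attaching a retained word to either end of a retained term of length $m-1$.

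**Step 3** (*Output*). Report the models $\mathcal F^{(m)}=\bigcup_{l\le m}\mathcal F_r^{(l)}$, $1\le m\le q$.

Two rules are used in Step 2. The *ranking rule* retains the $d^{(m)}$ candidates with the largest $|\hat\omega_j|$, or all candidates if there are fewer. WLW suggest $d^{(m)}=[n/\log n]$ or $[(n-1)/q]$. The *threshold rule*, which their proof analyzes, retains the candidates with $|\hat\omega_j|>\alpha_n$, where $\alpha_n$ is given in (A1) below. Since the reported models are nested, screening consistency means
$$
\Pr(\mathcal F_1\subset\mathcal F^{(q)})\to1 . \tag{2}
$$

WLW assert (2) for $|\mathcal F_1|=o(n)$ and $p=O(\exp(n^a))$, for some $a>0$, under two conditions.

**(A1)** For some $c_1,\kappa>0$, we have $\min_{j\in\mathcal F_1}|\omega_j|\ge2\alpha_n$, where $\alpha_n=c_1n^{-\kappa}$.

**(A2)** $E\exp(s\varepsilon^2)<\infty$ for all sufficiently small $s>0$.

Their proof relies on three further premises.

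**(P1)** The response $Y$ itself has an exponential tail, uniformly in $n$. The variances in the denominator of $\omega_j$ stay away from zero, and $\kappa<1/3$. These enter, respectively, in their bound on $I_2$, in their use of Lemma 3, and in their requirement $\kappa<\xi$, where $\xi\le1/3$.

**(P2)** The threshold rule is used. This substitution precedes their (A.5).

**(P3)** Once the shorter true terms have been retained, the true terms of length $m$ are candidates, except on an event of vanishing probability. This is needed to treat the later factors in their (A.4) like the first.

### 2.3. The Main Result

Call term $j$ *strong* if $|\omega_j|\ge2\alpha_n$, so that (A1) says that true terms are strong. We use the following conditions.

**(B1)** (*Response*) For some $0<\gamma<1/2-\kappa$, we have $E\{Z^2\mathcal I(|Z|>n^\gamma)\}=o(n^{2\gamma-1})$.

**(B2)** (*Retention*) With probability tending to one, every candidate with $|\hat\omega_j|>\alpha_n$ is retained.

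**(B3)** (*Heredity*) There is a nonrandom set $\mathcal G\supset\mathcal F_1$ of strong terms in which each member of length $m\ge2$ is formed by attaching a word of $\mathcal G$ to one end of a member of length $m-1$.

**Theorem 1.** *Assume (A1), (B1), (B2) and $|\mathcal F_1|=o(n)$, with $p$ arbitrary.*

*(i) With probability tending to one, every true term that becomes a candidate is retained. Hence (2) holds if and only if $\Pr(\mathcal F_1\subset\bigcup_m\mathcal F_c^{(m)})\to1$.*

*(ii) If (B3) also holds, then the algorithm is screening consistent.*

Condition (B1) takes the place of (A2). For $r>2$, its left-hand side is at most $n^{\gamma(2-r)}E|Z|^r$. Taking $1/r<\gamma<1/2-\kappa$, we see that (B1) holds whenever
$$
\sup_nE|Z|^r<\infty\quad\text{for some } r>2 \text{ with } \kappa+1/r<1/2 . \tag{3}
$$
For example, suppose that $\sum_j|\beta_j|$ is bounded and that the error is independent of the document, with a fixed nondegenerate law satisfying (A2). Then (3) holds for every $\kappa<1/2$.

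Theorem 1 contains WLW's result with its premises restored. Indeed, (P1) implies (3), and (P2) implies (B2). Part (i) and (P3) then give (2) by induction on the term length. Part (ii) offers a population condition in place of (P3). The auxiliary terms in $\mathcal G$ may have zero coefficients, so the words of a true phrase need not be true terms.

For the ranking rule, (B2) follows from a deterministic inequality. This inequality is not needed for the threshold rule.

**Proposition 1.** *If every document has at most $L$ words, then $\sum_{j\in\mathcal L^{(m)}}\hat\omega_j^2\le2L$ for every sample and every $m$. Consequently, the ranking rule satisfies (B2) if $d^{(m)}\ge2L/\alpha_n^2$ for all $m$.*

In particular, both suggested values of $d^{(m)}$ satisfy (B2) when $L=o(n^{1-2\kappa}/\log n)$. Counting large marginal scores through their sum of squares is an idea of Fan and Lv (2008) and Fan and Song (2010). Here document length plays the role of their eigenvalue conditions.

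## 3. COUNTEREXAMPLES

We give one setting for each of (B3), (B1) and (B2). Throughout, $\varepsilon\sim N(0,1)$ is independent of the document, $c_1=1/5$, and the ranking rule uses $d^{(m)}=[n/\log n]$. The words are $w_0,w_1,w_2$ and $n^3$ *fillers*. The symbol $v$ denotes a uniformly chosen filler, drawn independently for each document. These $n$ draws are distinct with probability at least $1-1/(2n)$. We write $X(\cdot)$ for the indicator of a term.

Each setting satisfies (A1) and (A2), with $p$ polynomial in $n$ and $|\mathcal F_1|\le2$. Each therefore contradicts the printed theorem.

*Setting 1 (No heredity).* Let $q=2$ and $\kappa=1/4$. The document is $\langle w_1w_2v\rangle$, $\langle w_2w_1v\rangle$ or $\langle v\rangle$, with equal probabilities, and
$$
Y=X(w_1w_2)-X(w_2w_1)+\varepsilon .
$$
Both true terms have squared correlation $3/10$ with $Y$. Condition (B1) holds by (3), and (B2) holds by Proposition 1.

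The words $w_1$ and $w_2$ share one indicator. It is uncorrelated with $Y$, and its joint law with $Y$ does not depend on $n$. Its sample correlation is thus $O_P(n^{-1/2})$, so the threshold rule discards both words with probability tending to one.

The ranking rule does the same. When the fillers are distinct, the filler of document $i$ satisfies $\sqrt{n-1}\,|\hat\omega|=|Y_i-\bar Y|/s_Y$, where $s_Y^2=n^{-1}\sum_i(Y_i-\bar Y)^2$. For any fixed $K$, the proportion of these values above $K$ tends in probability to $\Pr(|Z|>K)>0$. Since $K$ is arbitrary and $d^{(1)}=o(n)$, more than $d^{(1)}$ fillers outrank both words with probability tending to one. Neither true term then becomes a candidate. Under either rule, the probability in (2) tends to zero.

*Setting 2 (A rare word).* Let $q=1$ and $\kappa>0$. The document is $\langle w_1\rangle$ with probability $1/n$ and $\langle v\rangle$ otherwise, and
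$$
Y=n^{1/2-\kappa}X(w_1)+\varepsilon .
$$
With $\nu=n^{-2\kappa}(1-1/n)$, the true word has squared correlation $\nu/(1+\nu)\ge n^{-2\kappa}/4$ for $n\ge2$. Thus (A1) and (B3) hold. Condition (B2) holds for the threshold rule, and also for the ranking rule if $\kappa<1/2$.

With probability tending to $e^{-1}$, the word $w_1$ never occurs and $n$ distinct fillers have nonzero sample correlations. Both rules then discard $w_1$, so (2) fails.

For $\kappa\ge1/2$ the regression function is bounded, so $\kappa<1/2$ is needed even for a light-tailed response. For $\kappa<1/2$ and $r=2/(1-2\kappa)$, we have $E|n^{1/2-\kappa}X(w_1)|^r=1$, and hence $\sup_nE|Z|^r<\infty$. The inequality $\kappa+1/r<1/2$ in (3) therefore cannot be relaxed to equality.

*Setting 3 (Crowding).* Let $q=1$ and $\kappa=1/4$. Each document contains $w_0$, and contains $w_1$ and $w_2$ independently with probability $1/2$ each. A fixed list of $n$ fillers is appended exactly when $w_1$ or $w_2$ is present. Let
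$$
Y=X(w_1)+X(w_2)+\varepsilon .
$$
Conditions (B1) and (B3) hold. Each true word has squared correlation $1/6$, whereas the common indicator of the $n$ fillers has squared correlation $2/9$. By the law of large numbers, the ranking rule discards both true words with probability tending to one.

## 4. CONCLUDING REMARKS

Screening consistency of sequential selection has a statistical part and a structural part. The statistical part is that strong terms pass the threshold. Under (B1), this follows from the sign of one sum, without using the linear form of the model. The structural part is that true phrases become candidates and that enough candidates are retained. This does not follow from (A1) and (A2), and we supply it through (B2) and (B3).

Setting 1 also has a practical meaning. A phrase whose effect comes entirely from word order can be missed however large the sample is.

## APPENDIX A: PROOF OF THEOREM 1

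Write $\alpha=\alpha_n$, $M=n^\gamma$ and $V_i=Z_i\mathcal I(|Z_i|\le M)$. Let $\mathcal E$ be the event that $V_i=Z_i$ for all $i$. By (B1),
$$
\Pr(\mathcal E^c)\le nM^{-2}E(Z-V)^2\to0 .
$$
Since $2\gamma-1<-2\kappa$, we may also take $n$ so large that $E(Z-V)^2\le\alpha^2/4$. The argument has two steps.

**(1) A strong term passes the threshold.**

Fix a strong term $j$; in particular, $\alpha\le1/2$. Put $\sigma^2=\operatorname{var}(X_j)$ and $U_i=\operatorname{sgn}(\omega_j)(X_{ij}-EX_j)/\sigma$. For $i\ne k$, define
$$
A_{ik}=U_i-U_k,\qquad B_{ik}=V_i-V_k,\qquad h_{ik}=A_{ik}B_{ik}-\frac\alpha2\,(A_{ik}^2+B_{ik}^2).
$$
If $\sum_{i\ne k}h_{ik}>0$, then
$$
\sum A_{ik}B_{ik}>\frac\alpha2\Big(\sum A_{ik}^2+\sum B_{ik}^2\Big)\ge\alpha\sqrt{\sum A_{ik}^2\sum B_{ik}^2}\,.
$$
On $\mathcal E$, this gives $|\hat\omega_j|>\alpha$ by Equation (1). So it suffices to bound $\Pr(\sum h_{ik}\le0)$.

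Write $A,B,h$ for $A_{12},B_{12},h_{12}$. The Cauchy–Schwarz inequality gives $E(UV)\ge|\omega_j|-\alpha/2\ge3\alpha/2$. Hence
$$
E(AB)=2E(UV)\ge3\alpha,\qquad EA^2=2,\qquad EB^2\le2 .
$$
Because $X_j$ is binary, $E|U|=2\sigma$. Thus $\alpha\le E(UV)\le2M\sigma$, and so $|A|\le1/\sigma\le2M/\alpha$. Together with $|B|\le2M$, this yields $|h|\le M(3|A|+|B|)$. We conclude that
$$
Eh\ge\alpha,\qquad Eh^2\le32M^2,\qquad |h|\le8M^2/\alpha .
$$
Take $\lambda=\alpha/(64M^2)$, so that $|\lambda h|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$
Ee^{-\lambda h}\le1-\lambda\alpha+32\lambda^2M^2=1-\frac{\alpha^2}{128M^2}.
$$

Let $N=\lfloor n/2\rfloor$. For a permutation $\pi$ of $\{1,\ldots,n\}$, the sum $H_\pi=\sum_{l=1}^Nh_{\pi(2l-1),\pi(2l)}$ consists of $N$ independent copies of $h$. The average $\bar H$ of $H_\pi$ over all $\pi$ is a positive multiple of $\sum_{i\ne k}h_{ik}$. Markov's inequality and convexity now give
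$$
\Pr\Big(\sum_{i\ne k}h_{ik}\le0\Big)\le Ee^{-\lambda\bar H}\le\frac1{n!}\sum_\pi Ee^{-\lambda H_\pi}=\big(Ee^{-\lambda h}\big)^N\le\exp\Big(-\frac{N\alpha^2}{128M^2}\Big). \tag{A.1}
$$

**(2) The algorithm retains the true terms.**

The quantity $N\alpha^2/M^2$ is of order $n^{1-2\kappa-2\gamma}$, a positive power of $n$. By (A.1), any nonrandom set $\mathcal G$ of $O(n)$ strong terms satisfies
$$
\Pr\big(|\hat\omega_j|\le\alpha\text{ for some }j\in\mathcal G\big)\le\Pr(\mathcal E^c)+|\mathcal G|\exp\Big(-\frac{N\alpha^2}{128M^2}\Big)\to0 .
$$
By (B2), with probability tending to one,
$$
\text{every member of $\mathcal G$ that becomes a candidate is retained.} \tag{A.2}
$$
Taking $\mathcal G=\mathcal F_1$ proves (i), since only candidates can be retained.

For (ii), take $\mathcal G$ from (B3) and fix one decomposition of each member of length at least two. Repeatedly decomposing a true term produces at most $2q-1$ terms, itself included. Keeping only these preserves (B3) and gives $|\mathcal G|=o(n)$.

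On the event (A.2), we use induction on length. The words of $\mathcal G$ are candidates, so they are retained. A longer member is formed from a retained term and a retained word, so it is a candidate and is retained too. Hence $\mathcal F_1\subset\mathcal G\subset\mathcal F^{(q)}$. $\square$

## APPENDIX B: PROOF OF PROPOSITION 1

Put $D_{ikj}=X_{ij}-X_{kj}$ and $W_{ik}=Y_i-Y_k$. If every $W_{ik}$ vanishes, all sample correlations are zero and there is nothing to prove. Otherwise, note that $D_{ikj}\in\{-1,0,1\}$, so $D_{ikj}W_{ik}=D_{ikj}\cdot|D_{ikj}|W_{ik}$. Applying the Cauchy–Schwarz inequality to this product in Equation (1) gives
$$
\hat\omega_j^2\le\frac{\sum_{i\ne k}D_{ikj}^2W_{ik}^2}{\sum_{i\ne k}W_{ik}^2}.
$$
A document contains at most $L$ terms of length $m$, so $\sum_{j\in\mathcal L^{(m)}}D_{ikj}^2\le2L$ for every pair $(i,k)$. Summing over $j$ proves the first claim.

It follows that at most $2L/\alpha_n^2\le d^{(m)}$ terms of length $m$ have $|\hat\omega_j|>\alpha_n$. The ranking rule retains every candidate among them, however ties are broken. $\square$
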